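\documentclass{article}
\usepackage[top=2cm, bottom=2cm, left=3cm, right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}

\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\dto}{\xrightarrow{\ d\ }}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\newtheorem{prp}{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\title{Asymptotic normality of the empirical codifference\\ by clearing denominators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The codifference measures dependence through the characteristic function, so it can be estimated without any moment assumptions. \'Sl\k{e}zak showed that the estimators of its symmetric and asymmetric variants, and of a related dispersion measure, are asymptotically Gaussian. We give a simpler proof of this result. Instead of expanding the logarithm we remove it and clear the denominator, which leaves an inequality for one sum of bounded iid variables. The scalar central limit theorem then gives all three limits and their variances, with no use of joint normality or the delta method.
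\end{abstract}

\section{Introduction to the estimation problem}

The sample covariance is a reliable tool as long as the data have enough moments. For heavy-tailed data it is natural to average bounded functions instead, which leads to the empirical characteristic function \cite{feuerverger}. The codifference is a dependence measure of this kind. It comes from the theory of stable laws \cite{taqqu}, and the limiting distribution of its estimator for stable ARMA series was found by Rosadi and Deistler \cite{rosadi}.

\'Sl\k{e}zak \cite{slezak} studied the codifference on a much wider domain, which includes the centred Gaussian mixtures. That paper labels none of its statements as a theorem. We take its main result to be the one announced at the end of its abstract and used for confidence intervals and tests: the asymptotic distribution of the estimators \cite[Prop.~18]{slezak}. The proof given there computes the complex covariances of empirical characteristic functions, notes that four of these functions are asymptotically jointly Gaussian, and applies the multivariate delta method. This is the standard route for such statistics; it was recently followed also for the pointwise mutual information \cite{fan}, which has the same algebraic form.

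We take a more elementary route. Its idea is old: a ratio with positive denominator lies below a given level exactly when a linear combination of the numerator and denominator is non-positive. This observation goes back to the work of Geary \cite{geary} and Fieller \cite{fieller} on Gaussian quotients, and von Luxburg and Franz \cite{luxburg} used such a reduction to obtain confidence sets for general ratios of means. What we add is that it settles all the codifference estimators in one step, including the asymmetric one, whose denominator is a product.

\section{Overview of the measures}

In this section we recall the definitions from \cite{slezak} and bring them to a common form. Throughout, $\theta\neq0$ is fixed and $[X_k,Y_k]$, $k=1,\ldots,n$, are iid copies of $[X,Y]$. For a linear combination $Z$ of $X$ and $Y$, with sample values $Z_k$, we write
\begin{equation}
\varphi_Z\coloneqq\E[\cos\theta Z],\qquad \widehat\varphi_Z\coloneqq\frac1n\sum_{k=1}^n\cos\theta Z_k .
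\end{equation}
The second quantity is the real part of the empirical characteristic function. On the domain $\mathcal D$ of \cite{slezak}, made of laws with a strictly positive-definite density (an atom at $0$ is allowed), the characteristic function is real and positive. There it equals $\varphi_Z$, and $\varphi_Z>0$. This positivity is the only property of $\mathcal D$ that we need.

\begin{dfn}[The measures and their estimators]\label{dfn:main}
The logarithm of the characteristic function (lcf), the symmetric codifference and the asymmetric codifferences are
\begin{equation}
l^\theta\coloneqq-\frac{2}{\theta^2}\ln\varphi_X,\qquad
s^\theta\coloneqq\frac{1}{2\theta^2}\ln\frac{\varphi_{X-Y}}{\varphi_{X+Y}},\qquad
c^\theta_\pm\coloneqq\pm\frac{1}{\theta^2}\ln\frac{\varphi_{X\mp Y}}{\varphi_X\varphi_Y}.
\end{equation}
The estimators $\widehat l^{\,\theta},\widehat s^{\,\theta},\widehat c^{\,\theta}_\pm$ are obtained by replacing each $\varphi$ with $\widehat\varphi$. If one of the $\widehat\varphi$ involved is not positive, the estimator may be given any value, finite or not.
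\end{dfn}

Since $\varphi_0=\widehat\varphi_0=1$, each measure and its estimator have the form
\begin{equation}\label{eq:form}
\kappa\ln\frac{\varphi_U}{\varphi_V\varphi_W}\qquad\text{and}\qquad
\kappa\ln\frac{\widehat\varphi_U}{\widehat\varphi_V\widehat\varphi_W},
\end{equation}
with the parameters
\begin{equation}\label{eq:table}
\begin{array}{c|cccc}
 & \kappa & U & V & W\\ \hline
l^\theta & -2/\theta^2 & X & 0 & 0\\
s^\theta & 1/(2\theta^2) & X-Y & X+Y & 0\\
c^\theta_\pm & \pm1/\theta^2 & X\mp Y & X & Y
\end{array}
\end{equation}
To express the variances we use the identity $2\cos a\cos b=\cos(a+b)+\cos(a-b)$. It gives
\begin{equation}\label{eq:cov}
C_{A,B}\coloneqq\frac{\varphi_{A+B}+\varphi_{A-B}}{2}-\varphi_A\varphi_B=\cov(\cos\theta A,\cos\theta B),
\end{equation}
where $C_{A,B}$ is the same as in \cite{slezak}. We abbreviate $\Gamma_{A,B}\coloneqq C_{A,B}/(\varphi_A\varphi_B)$ and note that $\Gamma_{A,0}=0$.

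\section{Estimation}

We use two textbook facts. The first is the central limit theorem for iid real variables with finite variance. The second is Slutsky's lemma in the following form: if $S_n\dto S$, if $x_n\to x$ in probability, and if $\pr(S=x)=0$, then $\pr(S_n\le x_n)\to\pr(S\le x)$. As usual, $\mathcal N(0,0)$ is the unit mass at $0$.

\begin{prp}[Limit laws of the estimators, {\cite[Prop.~18]{slezak}}]\label{prp:main}
For each measure in Def.~\ref{dfn:main}, assume that the values $\varphi$ appearing in its definition are positive, as they are on $\mathcal D$. Then, as $n\to\infty$,
\begin{align}
\sqrt n\big(\widehat l^{\,\theta}-l^\theta\big)&\dto\mathcal N\Big(0,\frac{4}{\theta^4}\Gamma_{X,X}\Big),\\
\sqrt n\big(\widehat s^{\,\theta}-s^\theta\big)&\dto\mathcal N\Big(0,\frac{1}{4\theta^4}\big(\Gamma_{X+Y,X+Y}+\Gamma_{X-Y,X-Y}-2\Gamma_{X+Y,X-Y}\big)\Big),\\
\sqrt n\big(\widehat c^{\,\theta}_\pm-c^\theta_\pm\big)&\dto\mathcal N\Big(0,\frac{1}{\theta^4}\big(\Gamma_{X,X}+\Gamma_{Y,Y}+\Gamma_{X\mp Y,X\mp Y}\nonumber\\
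&\hspace{7em}+2\Gamma_{X,Y}-2\Gamma_{X,X\mp Y}-2\Gamma_{Y,X\mp Y}\big)\Big).
\end{align}
\end{prp}

\begin{proof}
In the notation \eqref{eq:form}, let $u\coloneqq\widehat\varphi_U/\varphi_U-1$ and define $v,w$ in the same way from $V,W$. Each is an average of $n$ bounded, centred iid variables, so $\E[u^2]$, $\E[v^2]$, $\E[w^2]$ and hence $\E|vw|$ are $\mathcal O(1/n)$. By Markov's inequality,
\begin{equation}\label{eq:small}
u,\ v,\ w,\ \sqrt n\,vw\to0\quad\text{in probability.}
\end{equation}
We may therefore work on the event $u,v,w>-1$, whose probability tends to $1$. There the estimation error is $\kappa\Delta$, where $\e^{\Delta}=(1+u)/\big((1+v)(1+w)\big)$. Clearing the denominator, for every fixed $x$ we get
\begin{equation}\label{eq:key}
\sqrt n\,\Delta\le x\quad\Longleftrightarrow\quad
\sqrt n\,(u-v-w)\le\sqrt n\,vw+\sqrt n\big(\e^{x/\sqrt n}-1\big)(1+v)(1+w).
\end{equation}
In the last inequality the right side tends to $x$ in probability, by \eqref{eq:small}. The left side is $n^{-1/2}\sum_{k=1}^nH_k$, where the $H_k$ are iid copies of the bounded, centred variable
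\begin{equation}
H\coloneqq\frac{\cos\theta U}{\varphi_U}-\frac{\cos\theta V}{\varphi_V}-\frac{\cos\theta W}{\varphi_W}+1 .
\end{equation}
The central limit theorem and Slutsky's lemma now give $\sqrt n\,\Delta\dto\mathcal N(0,\var H)$. By \eqref{eq:cov},
\[
\var H=\Gamma_{U,U}+\Gamma_{V,V}+\Gamma_{W,W}+2\Gamma_{V,W}-2\Gamma_{U,V}-2\Gamma_{U,W},
\]
and the three rows of \eqref{eq:table} turn $\kappa^2\var H$ into the three stated variances.
\end{proof}

\begin{rem}[Comparison with the delta method]
The proof in \cite{slezak} is also brief, because it rests on two general theorems: the multivariate central limit theorem and the multivariate delta method. Their usual proofs start from the two facts quoted above and add the Cram\'er--Wold device and a Taylor expansion at a random point. We need neither addition. The equivalence \eqref{eq:key} is exact, and the only calculus used is the numerical limit $\sqrt n(\e^{x/\sqrt n}-1)\to x$. The argument also covers zero limiting variance and samples for which the logarithm is undefined.
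\end{rem}

For the lcf and the symmetric codifference we have $w=0$, so the proof needs only $u,v\to0$ in probability, at any rate, and a central limit theorem for the single sequence $H_k$. The following example shows that this is a real saving in assumptions.

\begin{ex}[Long memory]
Let $(X_k)_k$ be stationary and ergodic. Let $(Y_k)_k$ be iid, symmetric and independent of $(X_k)_k$, and assume $\varphi_X,\varphi_Y>0$. Then $\varphi_{X\pm Y}=\varphi_X\varphi_Y$, so $s^\theta=0$ and
\begin{equation}
H_k=\frac{2\sin(\theta X_k)\sin(\theta Y_k)}{\varphi_X\varphi_Y}.
\end{equation}
An ergodic sequence paired with an independent iid one is ergodic, so $u,v\to0$ by the ergodic theorem. The symmetry of $Y_k$ gives $\E[H_k\,|\,H_1,\ldots,H_{k-1}]=0$. Billingsley's theorem \cite{billingsley} states that a stationary, ergodic, square-integrable sequence with this property satisfies $n^{-1/2}\sum_{k\le n}H_k\dto\mathcal N(0,\E[H_1^2])$. Thus \eqref{eq:key} yields
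\begin{equation}
\sqrt n\,\widehat s^{\,\theta}\dto\mathcal N\left(0,\frac{(1-\varphi_{2X})(1-\varphi_{2Y})}{4\theta^4\varphi_X^2\varphi_Y^2}\right).
\end{equation}
In particular we may take $(X_k)_k$ standard Gaussian with correlation $r_k=(1+|k|)^{-1/3}$, which is admissible by P\'olya's criterion and gives an ergodic sequence because $r_k\to0$. For $j\ne k$ the $j$th and $k$th summands of $\widehat\varphi_{X\pm Y}$ then have covariance
\[
\varphi_Y^2\,\e^{-\theta^2}\big(\cosh(\theta^2r_{j-k})-1\big)\ge\tfrac12\varphi_Y^2\,\e^{-\theta^2}\theta^4n^{-2/3}.
\]
Hence $n\var(\widehat\varphi_{X\pm Y})\to\infty$. The covariance matrix from which the delta method starts has no finite limit, yet the proof above still applies.
\end{ex}

\section{Conclusions}

The lcf and both codifferences are multiples of the logarithm of one ratio. After the denominator is cleared, the distribution function of the estimation error is governed by a single sample mean. This recovers \cite[Prop.~18]{slezak} in full, assuming only that the arguments of the logarithms are built from positive values of $\varphi$, and it identifies each asymptotic variance as the variance of one bounded variable.

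\appendix
\section{On the reference levels of the symmetric codifference}

Another general statement of \cite{slezak} with a longer proof is its Prop.~5\,c), the bound $|s^\theta(X,Y)|\le\max\{s^\theta(X,X),s^\theta(Y,Y)\}$ on $\mathcal D$. It plays no role above, and we offer no new proof of it because it fails as stated.

Take $\theta=1$ and let $[X,Y]$ be the equal-weight mixture of three non-degenerate centred Gaussian laws with the joint characteristic function
\begin{equation}
\Phi(a,b)=\tfrac13\,\e^{-(a^2+b^2)/2}\left(\e^{-t^2a^2/2}+\e^{-t^2b^2/2}+\e^{-t^2(a+b)^2/2}\right).
\end{equation}
This law belongs to $\mathcal D$. We have $s^1(X,X)=s^1(Y,Y)=-\frac12\ln\Phi(2,0)<1+\frac12\ln3$, whereas
\begin{equation}
s^1(X,Y)=\frac12\ln\frac{1+2\e^{-t^2/2}}{2\e^{-t^2/2}+\e^{-2t^2}}>\frac{t^2}{4}-\frac12\ln3 .
\end{equation}
The bound is violated for every $t\ge3$. The step that fails in \cite{slezak} is the claim that the conditional laws of a vector in $\mathcal D$ belong to $\mathcal D$.

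\end{document}
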